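# Learning a Sparse Model with Nearly Optimal Sample and Support Complexities for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yang, Zhang, and Jin (2017) gave a two-stage method for least squares over the $\ell_1$ ball. For excess risk $\epsilon$, its sample complexity is $O(1/\epsilon)$ times the cube of an error bound constant, and its output has $O(1/\epsilon)$ nonzero coefficients. We show that a single quantity $s$, defined by the spectra of the nearly optimal models, governs both complexities. A polynomial-time method that does not know $s$ uses $\widetilde O(s/\epsilon)$ examples and returns a model in the same $\ell_1$ ball with $O(s)$ nonzero coefficients. This improves the order of the support complexity: $s$ can be any power of $1/\epsilon$ up to the first, or a constant. For every distribution, we also prove that both bounds are optimal up to logarithmic factors over distributions with the same features and nearby regression functions. The main tool is an unbiased rounding procedure that writes every nearly optimal model as an average of sparse ones.

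---

A predictor that uses few features is useful even when the best predictor uses many. Let $(x,y)\sim\mathcal P$ with $x\in[-1,1]^d$ and $|y|\le B$, and let $\mathcal D=\{w:\|w\|_1\le B\}$. Define

$$L(w)=\tfrac12\mathrm E(w^\top x-y)^2,\qquad \mathrm{ER}(w)=2\big(L(w)-L(w_*)\big),$$

where $w_*$ belongs to the set $\Omega_*$ of minimizers of $L$ over $\mathcal D$. We want $\mathrm{ER}(w)\le\epsilon$ with probability $1-\delta$, using few examples (the *sample complexity*) and few nonzero coefficients (the *support complexity*).

Li et al. (2017) assume $\|x\|_2\le R$ and use a constant $\kappa\ge1$ such that $\mathrm{dist}_2(w,\Omega_*)^2\le\kappa\,\mathrm{ER}(w)$ on $\mathcal D$. Up to an iterated logarithm, their two complexities are

$$O\!\left(\frac{\kappa B^2R^2(\kappa^2+\log(1/\delta))}{\epsilon}\right)\qquad\text{and}\qquad \frac{\big(\sum_j|\widehat w_j|\sqrt{\mathrm Ex_j^2}\big)^2}{\epsilon\delta},$$

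where $\widehat w$ is the output of their first stage. This leaves three questions. (i) What should replace $\kappa$, which can be arbitrarily large for correlated features? (ii) Can the order $1/\epsilon$ of the support be lowered without leaving $\mathcal D$? (iii) What are the best possible complexities for a given distribution?

We answer them through the *spectral sparsity* $s=s(\epsilon)$, defined below. It is at most a constant times each of

$$d,\qquad 1+B^2/\epsilon,\qquad 1+BR/\sqrt\epsilon,\qquad 1+\kappa R^2,$$

and it can be much smaller than all four. Theorem 1 gives sample complexity $\widetilde O(B^2s/\epsilon)$, where $\widetilde O$ hides logarithms. Theorem 2 gives support complexity $O(s)$, with no logarithm and no dependence on $\delta$. Theorem 3 gives nearly matching lower bounds around every distribution.

## Related Work

The worst-case sample complexity over $\mathcal D$ is the convex aggregation rate (Tsybakov, 2003), which empirical risk minimization attains (Lecué, 2013). Local Rademacher complexities give distribution dependent upper bounds (Bartlett, Bousquet, and Mendelson, 2005). Dalalyan, Hebiri, and Lederer (2017) show how correlated features help the Lasso, and Zhang (2013) comes within $O(\log d)$ of the minimax risk for every fixed design. Among stochastic methods, Liu et al. (2018) adapt to error bound conditions, and Gaillard and Wintenberger (2018) combine a growth condition with sparsity. Flammarion and Bach (2017) remove strong convexity, but their general $O(1/n)$ bound for constrained problems concerns the prediction distance to $w_*$ rather than the excess risk.

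For the support, Maurey's sampling argument gives $O(B^2/\epsilon)$, which is tight in the worst case (Shalev-Shwartz, Srebro, and Zhang, 2010). Makovoz (1996) improves it when the features can be clustered. Positive quadrature and thinning exploit spectral decay (Hayakawa, Oberhauser, and Lyons, 2022; Carrell et al., 2025). The closest result we know is by Li and Siegel (2024), who bound the error of the orthogonal greedy algorithm by the entropy numbers of the symmetric convex hull of the features. Competing with the single sparsest good model is a different problem, and it has computational barriers (Zhang, Wainwright, and Jordan, 2014; Lin, Mirrokni, and Woodruff, 2026).

- **Similarities.** Our first stage combines streaming variance reduction (Frostig et al., 2015) with exponentiated gradient (Kivinen and Warmuth, 1997). Passing from sparse models to all models by averaging follows Lecué (2013). Our rounding uses ideas from discrepancy theory: a random walk in a cube (Lovett and Meka, 2015; Bansal, 2019), removal of leading eigenvectors (Larsen, 2019), and repeated thinning of a convex combination (Reis and Rothvoss, 2022).
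- **Differences.** The bound of Li and Siegel concerns exact approximation, depends on the whole hull, and does not control the $\ell_1$ norm. Ours works from samples, depends only on nearly optimal models, and preserves the $\ell_1$ norm. To our knowledge, this support bound and the characterization of both complexities by one quantity at every distribution are new.

## Learning a Sparse Model with Distribution Dependent Complexities

Write $\Sigma=\mathrm E[xx^\top]$ and $\|v\|_\Sigma^2=v^\top\Sigma v$, and let $\circ$ be the coordinatewise product. The letters $c,C$ denote positive absolute constants that may change from line to line. In the algorithms, lemmas and proofs we rescale to $B=1$, which replaces $\epsilon$ by $\epsilon/B^2$.

For $w\in\mathcal D$ and any random $\widetilde w$ with mean $w$,

$$\mathrm{ER}(w)\ge\|w-w_*\|_\Sigma^2,\qquad \mathrm E\,\mathrm{ER}(\widetilde w)=\mathrm{ER}(w)+\mathrm E\|\widetilde w-w\|_\Sigma^2. \tag{1}$$

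Set $\mathcal D_\epsilon=\{w\in\mathcal D:\mathrm{ER}(w)\le\epsilon\}$ and $Y(w)=\epsilon+\mathrm{ER}(w)$. The function $h(k)=k\log(ed/k)$ satisfies

$$h(k)\le h(s)\max\{1,k/s\}\qquad(1\le k,s\le d). \tag{2}$$

Let $\sigma_1(w)\ge\sigma_2(w)\ge\cdots$ be the singular values of $\Sigma^{1/2}\mathrm{diag}(w)$, padded with zeros. Their squares are the eigenvalues of

$$M(w)=\mathrm E\big[(w\circ x)(w\circ x)^\top\big].$$

The sampling probabilities of Li et al. use the diagonal of this matrix. We use its spectrum.

**Definition.** The *spectral sparsity* $s(\epsilon)$ is the least integer $s\ge1$ such that

$$\sigma_i(w)\le\frac{\sqrt{s\epsilon}}{i}\qquad\text{for all } i>s\text{ and all }w\in\mathcal D_\epsilon .$$

**Proposition 1.** *Always $s(\epsilon)\le d$. Each condition below implies $s(\epsilon)\le C(1+b)$.*

| | Condition | $b$ |
|---|---|---|
| (i) | None | $\sup_{w\in\mathcal D_\epsilon}\big(\sum_j\lvert w_j\rvert\sqrt{\mathrm Ex_j^2}\big)^2/\epsilon\le B^2/\epsilon$ |
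| (ii) | $\mathrm E\lVert x\rVert_2^2\le R^2$ | $\min\{\kappa R^2,\ BR/\sqrt\epsilon\}$ |
| (iii) | Every minimizer is $s_*$-sparse and has $\ell_1$ norm $B$ | $\kappa s_*$ |
| (iv) | All but $s_*$ coordinates of $g=\nabla L(w_*)$ satisfy $\lvert g_j\rvert\le\lVert g\rVert_\infty-\gamma$, where $\gamma>0$ | $s_*+\min\{\epsilon/\gamma^2,\ B/\gamma\}$ |
| (v) | For each $r$, all features lie within $r^{-\theta}$ of one $r$-dimensional subspace of $L_2(\mathcal P)$ | $(B^2/\epsilon)^{1/(1+2\theta)}$ |

**Lemma 1.** *Let $s=s(\epsilon)$. For all $w\in\mathcal D$ and $i>2s$,*

$$\sigma_i(w)\le\frac{4Y(w)}{i}\sqrt{\frac s\epsilon}.$$

*Moreover, $s(\epsilon/a)\le\lceil as\rceil$ and $s(a\epsilon)\le\lceil64as\rceil$ for $a\ge1$.*

Both statements are proved in the appendix. The next lemma drives the analysis of both stages.

**Lemma 2.** *Let $A=2^{34}$ and $s=s(\epsilon)$. Every $w\in\mathcal D$ is the mean of a random vector $\widetilde w$ satisfying*

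$$\|\widetilde w\|_1=\|w\|_1,\qquad \|\widetilde w\|_0\le As\,Y(\widetilde w)/\epsilon,\qquad \mathrm EY(\widetilde w)\le2Y(w).$$

**Remark.** We prove Lemma 2 together with Theorem 2, without using Theorem 1. No constants have been optimized.

The following subsections give the two stages, the lower bounds, and the implementation of the rounding.

### Stochastic Optimization

**Algorithm 1: Anchored exponentiated gradient**

*Input:* $n,\epsilon$. Set $\eta=2^{-12}$, $I=\lceil\log_2(2/\epsilon)\rceil$ and $\bar w=0$.

For $k=1,\dots,I$, let $n_k=\lceil n(2^{(k-I)/2}+1/I)\rceil$ and do the following.

1. Let $\widehat g$ be the mean of $(\bar w^\top x-y)x$ over $n_k$ new examples.
2. Let $p_1$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and write $w_t$ for the mean of $p_t$. For $t=1,\dots,n_k$, draw a new $x_t$ and set
$$G_t=\widehat g+x_tx_t^\top(w_t-\bar w),\qquad p_{t+1}(a)\propto p_t(a)e^{-\eta a^\top G_t}.$$
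3. Replace $\bar w$ by the average of $w_2,\dots,w_{n_k+1}$.

*Output:* $\widehat w=\bar w$.

**Theorem 1.** *Let $0<\epsilon\le B^2$ and $s=s(\epsilon)$. If*

$$n\ge \frac{CB^2}{\epsilon}\Big(s\log\frac{ed}{s}+\log\frac1\delta\Big)\log\frac{2B^2}{\epsilon},$$

*then Algorithm 1 uses $O(n)$ examples and returns $\widehat w\in\mathcal D_\epsilon$ with probability at least $1-\delta$. The factor $\log(2B^2/\epsilon)$ can be omitted if $s$ is replaced by $\bar s=\max_{\mu\ge\epsilon}s(\mu)$.*

**Remark 1 (The error bound constant).** Since $\bar s\le d$, the sample complexity is always $O(B^2(d+\log(1/\delta))/\epsilon)$. Proposition 1(ii) also replaces the factor $\kappa^3R^2$ of Li et al. by $(1+\min\{\kappa R^2,BR/\sqrt\epsilon\})\log(ed)$. The algorithm needs none of these parameters.

**Remark 2 (The dimension).** Li et al. ask whether a sparse optimum permits order $1/\epsilon$ with logarithmic dependence on $d$ and no strong convexity. Cases (iii) and (iv) give such bounds, and (iv) involves no eigenvalue or growth condition. In general, our sufficient condition is that $\bar s$ be small. One sparse minimizer alone does not ensure this.

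### Spectral Randomized Sparsification

A *thinning step* acts on $w\in\mathcal D$ with $m=\|w\|_0\ge64$ as follows.

1. Let $J$ be the support of $w$ without its $\lfloor m/4\rfloor$ coordinates of largest magnitude.
2. Draw $r=\lceil1/\epsilon\rceil$ new unlabeled examples and set $z_i=(w\circ x_i)_J$.
3. Let $U\subseteq\mathbb R^J$ be the orthogonal complement of the top $\lfloor m/32\rfloor$ eigenvectors of $\sum_i z_iz_i^\top$, the all-ones vector, and $(|w_j|)_{j\in J}$.
4. Draw $\chi\in U\cap[-1,1]^J$ by Algorithm 3 below. Multiply $w_j$ by $1+\chi_j$ for each $j\in J$.

**Algorithm 2: Spectral sparsification**

*Input:* $\widehat w,\epsilon,\delta$. Start a list of candidates with $\widehat w$. If $\widehat w=0$, return it.

1. Repeat the following $\lceil\log_2(2/\delta)\rceil$ times. Average $\lceil1/\epsilon\rceil$ independent vectors $\|\widehat w\|_1\mathrm{sign}(\widehat w_j)e_j$, with $j$ drawn proportionally to $|\widehat w_j|$. Thin the average until its support is below $64$. Add the average and all iterates to the list.
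2. Evaluate the mean squared error of each candidate on $\lceil C\log(2d/\delta)/\epsilon\rceil$ new labeled examples.

*Output:* the sparsest candidate $\widetilde w$ whose measured error exceeds that of $\widehat w$ by at most $14\epsilon$.

**Theorem 2.** *Let $0<\epsilon\le B^2$ and $\widehat w\in\mathcal D_\epsilon$. With probability at least $1-\delta$, Algorithm 2 returns $\widetilde w$ with*

$$\mathrm{ER}(\widetilde w)\le21\epsilon,\qquad\|\widetilde w\|_0\le Cs(\epsilon),\qquad\|\widetilde w\|_1=\|\widehat w\|_1 .$$

*It uses $O(B^2\log(2d/\delta)/\epsilon)$ labeled and $O(B^2\log(2d)\log(2/\delta)/\epsilon)$ unlabeled examples.*

**Remark.** To obtain excess risk $\epsilon$, run both stages at level $\epsilon/21$. By Lemma 1 this changes only constants. Under the hypotheses of Li et al., the support is then $O(1+\min\{\kappa R^2,BR/\sqrt\epsilon\})$, which stays bounded as $\epsilon\to0$.

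### Optimality for Every Distribution

A lower bound on the sample size must involve a family of distributions, since a learner could have the answer for a single one built in. We construct such a family around any given $\mathcal P$.

**Theorem 3.** *Suppose $s=s(\epsilon)\ge C$. There is a family $\mathcal F$ of distributions with the same law of $x$ as $\mathcal P$. Each member has $|y|\le CB$, a regression function within $L_2$ distance $C\sqrt\epsilon$ of that of $\mathcal P$, and spectral sparsity at most $Cs$ at level $\epsilon$. The following hold.*

*(a) A learner with outputs in $\mathcal D$ that achieves excess risk $\epsilon$ with probability at least $1/2$ on every member of $\mathcal F$ needs at least $cB^2s/\epsilon$ examples.*

*(b) For some member of $\mathcal F$, every model in $\mathcal D$ with excess risk at most $\epsilon$ has at least $cs/\log(ed/s)$ nonzeros.*

*(c) For some $w\in\mathcal D_{C\epsilon}$, every $u$ with $\mathrm{supp}(u)\subseteq\mathrm{supp}(w)$ and $\|u-w\|_\Sigma^2\le c\epsilon$ has at least $cs$ nonzeros.*

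*(d) Covering $\mathcal D$ by $\|\cdot\|_\Sigma$-balls of radius $c\sqrt\epsilon$ takes at least $e^{cs}$ balls.*

**Remark 1 (Tightness).** The members of $\mathcal F$ carry added label noise of order $B$, so (a) does not exclude faster rates for low-noise problems. Theorems 1 and 2 use $|y|\le B$ only to bound the residuals and the initial risk. With different constants and $O(1)$ more epochs, they apply throughout $\mathcal F$. Thus (a) and (b) match them up to logarithms. Part (c) shows that $O(s)$ is the right order for pruning a nearly optimal model while preserving its predictions.

**Remark 2 (Entropy).** Suppose $2^k$ balls of radius $\rho$ cover $\mathcal D$ in $\|\cdot\|_\Sigma$, where $k\ge1$. Apply (d) and Lemma 2 with $y=w^\top x$. Every $w\in\mathcal D$ is then within $C\rho$ of a $Ck$-sparse vector with the same $\ell_1$ norm. For finite dictionaries, and up to constants, this strengthens the approximation bound of Li and Siegel (2024) from linear to convex combinations.

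### Implementation

The thinning step needs a centered random vector in $U$ with many coordinates equal to $-1$ and with small covariance. The following walk produces one.

**Algorithm 3: Rounding within a subspace**

*Input:* a subspace $U\subseteq\mathbb R^p$ of codimension at most $p/8$, orthogonal to the all-ones vector. Set $\chi=0$.

While at least $p/4$ coordinates of $\chi$ lie in $(-1,1)$:

1. Let $U'$ consist of the vectors of $U$ that vanish wherever $|\chi_j|=1$. Take an orthonormal basis $(u_i)$ of $U'$.
2. Let $a_i,b_i>0$ be maximal such that $\chi+a_iu_i$ and $\chi-b_iu_i$ lie in $[-1,1]^p$.
3. Draw $i$ with probability proportional to $1/(a_ib_i)$. Add $a_iu_i$ to $\chi$ with probability $b_i/(a_i+b_i)$, and otherwise subtract $b_iu_i$.

*Output:* $\chi$.

Each iteration fixes at least one coordinate. Updating the basis by one Householder reflection per fixed coordinate gives $O(p^3)$ operations in total.

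Thinning starts from a support of at most $m_0=\min\{d,\lceil B^2/\epsilon\rceil\}$, which then shrinks geometrically. Counting an eigendecomposition as cubic time, each repetition in Algorithm 2 costs $O(d+m_0^2B^2/\epsilon)$ operations and $O(d+m_0^2)$ memory. Algorithm 1 makes one pass with $O(d)$ memory and $O(d)$ operations per example.

## Main Analysis

### Proof of Theorem 1

We first control the error of $\widehat g$ over all of $\mathcal D$.

**Lemma 3.** *Fix $\bar w\in\mathcal D$ and $\epsilon>0$. Let $\widehat g$ be the mean gradient at $\bar w$ over $n\ge C(h(s(\epsilon))+\log(1/\delta))/\epsilon$ examples, and let $\xi=\nabla L(\bar w)-\widehat g$. With probability at least $1-\delta$,*

$$\xi^\top(w-w_*)\le Y(w)/16\qquad\text{for all }w\in\mathcal D.$$

*Proof.* We use the following form of the inequality of Bousquet (2002). Let $Z$ be the supremum of the empirical means of a separable class of centered functions, each bounded by $b$ and of variance at most $v$. Then, with probability at least $1-e^{-u}$,

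$$Z\le2\mathrm EZ+\sqrt{2vu/n}+4bu/(3n).$$

Fix $S\subseteq[d]$ of size $k\ge1$. Put $u=h(k)+k+\log(1/\delta)$ and $a=512\sqrt{u/n}$. Let $Z$ be the supremum of $\xi^\top v$ over vectors $v=t(w-w_*)$ with $t\in[0,1]$, $w\in\mathcal D$ supported in $S$, and $\|v\|_\Sigma\le a$.

The functions $(\bar w^\top x-y)v^\top x$ are bounded by $4$ and have second moment at most $4\|v\|_\Sigma^2$. The vectors $v$ lie in a space of dimension at most $k+1$. Expanding in a $\Sigma$-orthonormal basis gives $\mathrm EZ\le2a\sqrt{(k+1)/n}$. Hence, with probability at least $1-e^{-u}$,

$$Z\le7a\sqrt{u/n}+11u/n\le a^2/64 .$$

Rescaling $w-w_*$ when its norm exceeds $a$, we obtain

$$\xi^\top(w-w_*)\le\big(a^2+\mathrm{ER}(w)\big)/64 \tag{3}$$

for all $w\in\mathcal D$ supported in $S$. Since $\binom dk\le e^{h(k)}$ and $\sum_{k\ge1}e^{-k}<1$, (3) holds for all $S$ simultaneously with probability at least $1-\delta$.

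Now take any $w\in\mathcal D$ and its rounding $\widetilde w$ from Lemma 2. With $k=\max\{1,\|\widetilde w\|_0\}$, (2) gives $h(k)\le Ah(s(\epsilon))Y(\widetilde w)/\epsilon$. The condition on $n$ therefore makes $a^2\le Y(\widetilde w)$, and (3) gives $\xi^\top(\widetilde w-w_*)\le Y(\widetilde w)/32$. Taking the expectation over $\widetilde w$ proves the lemma. ∎

**One epoch.** Put $\mu_k=2^{I-k}\epsilon$ and $\delta_k=2^{k-I-2}\delta$. Condition on the past, and suppose that $\mathrm{ER}(\bar w)\le2\mu_k$ and

$$n_k\ge C\big(h(s(\mu_k))+\log(1/\delta_k)\big)/\mu_k. \tag{4}$$

We show that the epoch ends in $\mathcal D_{\mu_k}$ with probability at least $1-2\delta_k$.

Write $G_t=\nabla L(w_t)-\xi+\zeta_t$, where $\zeta_t=(x_tx_t^\top-\Sigma)(w_t-\bar w)$. Let $p_*$ be a distribution on the signed basis vectors with mean $w_*$, and let $D_t=\mathrm{KL}(p_*\|p_t)$. The update rule and Pinsker's inequality give

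$$\eta G_t^\top(w_{t+1}-w_*)=D_t-D_{t+1}-\mathrm{KL}(p_{t+1}\|p_t)\le D_t-D_{t+1}-\tfrac12\|w_{t+1}-w_t\|_1^2 .$$

Convexity and the inequality $\|v\|_\Sigma\le\|v\|_1$ give

$$\tfrac12\mathrm{ER}(w_{t+1})\le\nabla L(w_t)^\top(w_{t+1}-w_*)+\tfrac12\|w_{t+1}-w_t\|_1^2 .$$

Combine these and use $|\zeta_t^\top v|\le\eta\|\zeta_t\|_\infty^2+\|v\|_1^2/(4\eta)$ with $v=w_{t+1}-w_t$. This yields

$$\tfrac12\mathrm{ER}(w_{t+1})\le\frac{D_t-D_{t+1}}\eta+\xi^\top(w_{t+1}-w_*)+X_t, \tag{5}$$

where $X_t=\eta\|\zeta_t\|_\infty^2-\zeta_t^\top(w_t-w_*)$.

Let $V_t=\|w_t-\bar w\|_\Sigma^2\le2\mathrm{ER}(w_t)+2\mathrm{ER}(\bar w)$. We have $\|\zeta_t\|_\infty\le|x_t^\top(w_t-\bar w)|+\sqrt{V_t}\le4$, so $\mathrm E_t\|\zeta_t\|_\infty^2\le4V_t$, where $\mathrm E_t$ conditions on everything before $x_t$. Therefore

$$|X_t|\le4\|\zeta_t\|_\infty\le16,\qquad \mathrm E_tX_t\le4\eta V_t,\qquad \mathrm E_tX_t^2\le64V_t .$$

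Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathrm E_te^{\eta X_t}\le e^{68\eta^2V_t}$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta_k$,

$$\sum_tX_t\le68\eta\sum_tV_t+\frac{\log(1/\delta_k)}\eta .$$

Let $\bar E=n_k^{-1}\sum_t\mathrm{ER}(w_{t+1})$. Average (5) and apply Lemma 3 at level $\mu_k$. Using $D_1\le\log(2d)$, $\mathrm{ER}(w_1)\le1$ and $136\eta\le1/16$, we obtain

$$\frac{\bar E}2\le\frac{\log(2d/\delta_k)}{\eta n_k}+\frac{\mu_k+\bar E}{16}+\frac{\bar E+1/n_k+2\mu_k}{16}.$$

By (4), the terms containing $n_k$ sum to at most $3\mu_k/16$. Thus $\bar E\le\mu_k$, and by convexity the new $\bar w$ lies in $\mathcal D_{\mu_k}$.

**All epochs.** The induction starts because $\mathrm{ER}(0)\le1\le\mu_1$. The failure probabilities sum to at most $\delta$, and the algorithm uses at most $9n+2I$ examples.

It remains to check (4). Let $a=2^{I-k}$, so that $\log(1/\delta_k)=\log(4a/\delta)$. Lemma 1 and (2) give $h(s(\mu_k))\le65a\,h(s)$. The right side of (4) is therefore $O((h(s)+\log(1/\delta))/\epsilon)$, and $n_k\ge n/I$ proves the first claim. It is also $O((h(\bar s)+\log(1/\delta))/(\sqrt a\,\epsilon))$, and $n_k\ge n/\sqrt a$ proves the second. ∎

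### Proof of Theorem 2

The following lemma implies Lemma 2.

**Lemma 4.** *Let $s=s(\epsilon)$, and let $w_0,w_1,\dots$ be obtained by thinning $w_0\in\mathcal D$. Let $T$ be the first $t$ with $\|w_t\|_0\le AsY(w_t)/\epsilon$. Each step preserves the $\ell_1$ norm and multiplies the support size by at most $7/8$. Moreover,*

$$\mathrm Ew_T=w_0,\qquad \mathrm EY(w_T)\le2Y(w_0).$$

*This remains true if each step removes from $J$ up to $\lfloor m/4\rfloor$ further indices, chosen as a function of the past.*

*Proof.* Consider one step from $w$ to $w'$. We have $p=|J|\ge m/2$, so the codimension of $U$ is at most $m/32+2\le p/8$, as Algorithm 3 requires.

**The walk.** While the walk runs, $\dim U'\ge p/8$. Each move is centered. Its conditional covariance is $\Pi_{U'}/Z$, where $\Pi_{U'}$ is the orthogonal projection onto $U'$ and $Z=\sum_i1/(a_ib_i)$. Summing over moves gives

$$\mathrm E\chi\chi^\top\preceq\Big(\mathrm E\sum\frac1Z\Big)\Pi_U,\qquad p\ge\mathrm E\|\chi\|_2^2\ge\frac p8\,\mathrm E\sum\frac1Z .$$

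Hence, conditionally on $U$,

$$\mathrm E\chi=0,\qquad\mathrm E\chi\chi^\top\preceq8\Pi_U. \tag{6}$$

At the end, some number $p_0<p/4$ of coordinates lie in $(-1,1)$. Since $\sum_j\chi_j=0$, the numbers of $+1$'s and $-1$'s differ by at most $p_0$. At least $(p-2p_0)/2\ge m/8$ coordinates therefore equal $-1$, and $\|w'\|_0\le7m/8$. The constraint $\sum_j|w_j|\chi_j=0$ preserves the $\ell_1$ norm. It follows that $T$ is bounded, that it occurs by the time the support falls below $64$, and that $\mathrm Ew_T=w_0$.

**The variance of one step.** We use an exchangeability argument in the style of Mourtada and Rosasco (2022). On $J$ we have $|w_j|\le4/m$, so $\|z_i\|_2^2\le4/m$. Introduce one more independent copy $z_{r+1}$ and put

$$\Gamma=\sum_{i\le r+1}z_iz_i^\top,\qquad \Gamma_i=\Gamma-z_iz_i^\top,\qquad q=\lfloor m/32\rfloor,\qquad \beta=\lambda_{q+1}(\Gamma)+4/m .$$

Let $N_i$ be the projection onto the complement of the top $q$ eigenvectors of $\Gamma_i$, with ties broken by a fixed rule. Because $\lambda_{q+1}(\Gamma_i)\le\beta$ and $z_iz_i^\top\preceq\beta\,\mathrm{Id}$,

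$$N_i\preceq2\beta(\Gamma_i+\beta\,\mathrm{Id})^{-1}\preceq4\beta(\Gamma+\beta\,\mathrm{Id})^{-1}.$$

For an integer $1\le k\le m/64$ we have $2k\le q$, so $k\lambda_{q+1}(\Gamma)\le\sum_{j>k}\lambda_j(\Gamma)$. Consequently

$$\sum_iz_i^\top N_iz_i\le4\sum_j\min\{\beta,\lambda_j(\Gamma)\}\le\frac{16k}m+8\sum_{j>k}\lambda_j(\Gamma).$$

Let $M_J=\mathrm Ez_1z_1^\top$, a principal submatrix of $M(w)$. The variational formula for eigenvalue sums and interlacing give

$$\mathrm E\sum_{j>k}\lambda_j(\Gamma)\le(r+1)\sum_{j>k}\sigma_j(w)^2 .$$

By exchangeability, $\mathrm E\sum_iz_i^\top N_iz_i=(r+1)\,\mathrm E\,\mathrm{tr}(N_{r+1}M_J)$. Since $\Pi_U\preceq N_{r+1}$, (6) now yields

$$\mathrm E\|w'-w\|_\Sigma^2\le64\sum_{j>k}\sigma_j(w)^2+\frac{128k\epsilon}m. \tag{7}$$

Write $Y=Y(w)$ and $\rho=sY/(\epsilon m)$. Before time $T$ we have $\rho<1/A$. Take $k=\lceil2m\sqrt\rho\rceil$. Since $m\sqrt\rho\ge m\rho\ge s$, this choice satisfies $2s\le k\le3m\sqrt\rho\le m/64$. Lemma 1 bounds the sum in (7) by $16Y^2s/(\epsilon k)\le8Y\sqrt\rho$. By (1),

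$$\mathrm EY(w')\le(1+900\sqrt\rho)\,Y. \tag{8}$$

**Accumulation.** The case $T=0$ is trivial, so assume $w_0\neq0$. Define

$$\phi(Y,m)=Y+\frac{Y}{1+\sqrt{AsY/(\epsilon m)}}.$$

This function lies between $Y$ and $2Y$, increases in both arguments, and is concave in $Y$. Before time $T$, let $u=\sqrt{A\rho}<1$. Then

$$\phi(Y,m)-\phi(Y,7m/8)=\frac{(\sqrt{8/7}-1)\,uY}{(1+u)(1+\sqrt{8/7}\,u)}\ge\frac{uY}{64}.$$

Jensen's inequality and (8) give

$$\mathrm E\phi\big(Y(w'),\|w'\|_0\big)\le(1+900\sqrt\rho)\,\phi(Y,7m/8)\le\phi(Y,m)-\frac{uY}{64}+\frac{1800\,uY}{2^{17}}\le\phi(Y,m).$$

So $\phi$ is a supermartingale up to time $T$, and $\mathrm EY(w_T)\le2Y(w_0)$. ∎

We now prove Theorem 2. The initial sampling in Algorithm 2 is unbiased, preserves the $\ell_1$ norm, and has variance at most $\epsilon$ in $\|\cdot\|_\Sigma$. Thus $\mathrm EY(w_0)\le3\epsilon$ and $\mathrm EY(w_T)\le6\epsilon$.

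With probability at least $1/2$, a repetition has $Y(w_T)\le12\epsilon$. It then produces a *good* candidate, with excess risk at most $11\epsilon$ and support at most $12As$. Some repetition does so with probability at least $1-\delta/2$.

For a candidate $w$, the variable $(w^\top x-y)^2-(\widehat w^\top x-y)^2$ is bounded by $4$. Its second moment is at most $16\|w-\widehat w\|_\Sigma^2\le32Y(w)$. There are $O(\log(2d)\log(2/\delta))$ candidates. By Bernstein's inequality, with probability at least $1-\delta/2$, each empirical mean is within $Y(w)/4$ of $\mathrm{ER}(w)-\mathrm{ER}(\widehat w)$.

On this event every good candidate passes the test. Every candidate that passes satisfies $\frac34\mathrm{ER}(w)-\frac54\epsilon\le14\epsilon$, and so $\mathrm{ER}(w)\le21\epsilon$. The sample counts follow because each repetition has $O(\log(2d))$ steps. ∎

### Proof of Theorem 3

We need a random direction in which a nearly optimal model can move. The next lemma is proved in the appendix.

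**Lemma 5.** *There are absolute constants $c_1,C_1$ with the following property. If $s=s(\epsilon)\ge512$, there exist $w'\in\mathcal D_{C_1\epsilon}$ with $\|w'\|_0\le C_1s$ and a random $v$ supported in $\mathrm{supp}(w')$ such that always*

$$w'+v\in\mathcal D_{C_1\epsilon},\qquad\|v\|_1\le1,\qquad c_1\epsilon\le\|v\|_\Sigma^2\le C_1\epsilon,$$

*and $\mathrm Ee^{u^\top\Sigma v}\le2\exp\big(\epsilon\|u\|_\Sigma^2/(2s)\big)$ for every $u$.*

Call a subspace *$\alpha$-aligned* with $v$ if it contains $u$ with $\|u\|_\Sigma=1$ and $u^\top\Sigma v\ge\alpha\sqrt\epsilon$. For a fixed subspace of dimension at most $K$, a $1/2$-net of size $5^K$ and Chernoff's bound give

$$\Pr(\alpha\text{-aligned})\le2\cdot5^Ke^{-\alpha^2s/8}. \tag{9}$$

**The family.** Let $\beta=(C_1+1)/c_1$. To sample from $\mathcal P_v$, draw $(x,y)\sim\mathcal P$. Add $2\beta$ to $y$ with probability $\frac12+\frac14v^\top x$, and otherwise subtract $2\beta$. This shifts the regression function by $\beta v^\top x$. Bounding KL divergence by $\chi^2$ divergence gives $\mathrm{KL}(\mathcal P_v\|\mathcal P_0)\le\|v\|_\Sigma^2/4$. Let $\mathcal F$ consist of the $\mathcal P_v$ for all values of $v$ in Lemma 5.

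Up to an additive constant, the squared error under $\mathcal P_v$ is

$$\mathrm{ER}(w)-2\beta(w-w')^\top\Sigma v,$$

where $\mathrm{ER}$ still refers to $\mathcal P$. Suppose $w\in\mathcal D$ has excess risk at most $\epsilon$ under $\mathcal P_v$.

Comparing $w$ with $w_*$ gives $\mathrm{ER}(w)\le\epsilon+2\beta\sqrt{C_1\epsilon\,\mathrm{ER}(w)}$, so $\mathrm{ER}(w)\le C\epsilon$. By Lemma 1, the spectral sparsity of $\mathcal P_v$ is at most $Cs$.

Comparing $w$ with $w'+v$ gives

$$2\beta(w-w')^\top\Sigma v\ge\mathrm{ER}(w)+(C_1+1)\epsilon\ge\tfrac12\|w-w'\|_\Sigma^2+\epsilon>\sqrt\epsilon\,\|w-w'\|_\Sigma .$$

So the line spanned by $w-w'$ is $\alpha$-aligned with $v$, for $\alpha=1/(2\beta)$.

**(a)** Draw $v$, and give the learner $n$ examples from $\mathcal P_v$. It succeeds with probability at least $1/2$. If the examples come from $\mathcal P_0$ instead, its output is independent of $v$. By (9), that output succeeds for $\mathcal P_v$ with probability at most $p=10e^{-\alpha^2s/8}$. The data processing inequality gives

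$$nC_1\epsilon/4\ge\tfrac12\log(1/p)-\log2\ge cs .$$

**(b)** Suppose every $\mathcal P_v$ has a $K$-sparse model in $\mathcal D$ with excess risk at most $\epsilon$, where $1\le K\le d$. Apply (9) to all spans of $w'$ and $K$ basis vectors. This gives $1\le10\binom dK5^Ke^{-\alpha^2s/8}$. Hence $h(K)\ge cs$, which implies $K\ge cs/\log(ed/s)$.

**(c)** If $\|u-(w'+v)\|_\Sigma\le\frac12\sqrt{c_1\epsilon}$, the line spanned by $u-w'$ is $(\sqrt{c_1}/2)$-aligned with $v$. Suppose every $v$ admits such a $u$ with at most $K$ nonzeros, all in $\mathrm{supp}(w')$, where $1\le K\le\|w'\|_0$. Then (9) gives

$$1\le10(5eC_1s/K)^Ke^{-c_1s/32},$$

which forces $K\ge cs$.

**(d)** Apply the same observation to the centers $u$ of a cover by $N$ balls of radius $\frac12\sqrt{c_1\epsilon}$. It gives $1\le10Ne^{-c_1s/32}$. ∎

## Conclusions

For least squares over the $\ell_1$ ball, the spectral sparsity $s$ determines both costs of learning a sparse model. About $B^2s/\epsilon$ examples and $O(s)$ features suffice, and around every distribution these amounts are necessary up to logarithms. Our results are theoretical, and their constants are large. We have not closed the logarithmic gaps. We also do not obtain the rate $s_*\log d/\epsilon$ in polynomial time when the only assumption is that one minimizer is $s_*$-sparse.

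## References

Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.

Bansal, N. 2019. On a generalization of iterated and randomized rounding. In *STOC*.

Bartlett, P.; Bousquet, O.; and Mendelson, S. 2005. Local Rademacher complexities. *Annals of Statistics* 33.

Bousquet, O. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334.

Carrell, A. M.; Gong, A.; Shetty, A.; Dwivedi, R.; and Mackey, L. 2025. Low-rank thinning. In *ICML*.

Dalalyan, A.; Hebiri, M.; and Lederer, J. 2017. On the prediction performance of the Lasso. *Bernoulli* 23.

Flammarion, N., and Bach, F. 2017. Stochastic composite least-squares regression with convergence rate O(1/n). In *COLT*.

Frostig, R.; Ge, R.; Kakade, S.; and Sidford, A. 2015. Competing with the empirical risk minimizer in a single pass. In *COLT*.

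Gaillard, P., and Wintenberger, O. 2018. Efficient online algorithms for fast-rate regret bounds under sparsity. In *NeurIPS*.

Hayakawa, S.; Oberhauser, H.; and Lyons, T. 2022. Positively weighted kernel quadrature via subsampling. In *NeurIPS*.

Kivinen, J., and Warmuth, M. 1997. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132.

Larsen, K. G. 2019. Constructive discrepancy minimization with hereditary L2 guarantees. In *STACS*.

Lecué, G. 2013. Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli* 19.

Li, Y., and Siegel, J. W. 2024. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences* 34.

Li, Z.; Yang, T.; Zhang, L.; and Jin, R. 2017. A two-stage approach for learning a sparse model with sharp excess risk analysis. In *AAAI*.

Lin, H.; Mirrokni, V.; and Woodruff, D. P. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

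Liu, M.; Zhang, X.; Zhang, L.; Jin, R.; and Yang, T. 2018. Fast rates of ERM and stochastic approximation: Adaptive to error bound conditions. In *NeurIPS*.

Lovett, S., and Meka, R. 2015. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44.

Makovoz, Y. 1996. Random approximants and neural networks. *Journal of Approximation Theory* 85.

Mourtada, J., and Rosasco, L. 2022. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique* 360.

Reis, V., and Rothvoss, T. 2022. Approximate Carathéodory bounds via discrepancy theory. arXiv preprint.

Shalev-Shwartz, S.; Srebro, N.; and Zhang, T. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20.

Šidák, Z. 1967. Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62.

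Tsybakov, A. 2003. Optimal rates of aggregation. In *COLT*.

Zhang, L. 2013. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Annals of Statistics* 41.

Zhang, Y.; Wainwright, M.; and Jordan, M. 2014. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*.

## Appendix

### Proof of Proposition 1

The bound $s(\epsilon)\le d$ is immediate. For the others, suppose that for each $w\in\mathcal D_\epsilon$ there is a subspace $V\subseteq L_2(\mathcal P)$ with

$$\dim V\le r,\qquad\sum_j|w_j|\,\mathrm{dist}(x_j,V)\le a .$$

The $\sigma_i(w)$ are the singular values of the map $u\mapsto\sum_ju_jw_jx_j$. This map is the sum of one of rank at most $r$ and one of nuclear norm at most $a$. Thus $\sigma_i(w)\le a/(i-r)\le2a/i$ for $i>2r$, and

$$s(\epsilon)\le1+2r+4a^2/\epsilon .$$

It remains to choose $V$. Let $w^+$ be the point of $\Omega_*$ nearest to $w$, and let $S=\mathrm{supp}(w^+)$.

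**(i)** Take $V=\{0\}$.

**(ii)** The span of the $r=\lceil R/\sqrt\epsilon\rceil$ features with the largest second moments gives $a\le R/\sqrt r$. This proves the bound $R/\sqrt\epsilon$.

For the other bound, take $V=\mathrm{span}\{x_j:j\in S\}$. Then $a\le R\|w-w^+\|_2\le R\sqrt{\kappa\epsilon}$, and it suffices to show $\dim V\le1+\kappa R^2$.

Let $u$ be supported in $S$ and orthogonal to $\mathrm{sign}(w^+)$. For small $t>0$, both $w^+\pm tu$ lie in $\mathcal D$, so $\mathrm{ER}(w^++tu)=t^2\|u\|_\Sigma^2$. By (1), minimizers differ by elements of $\ker\Sigma$. If $P$ is the projection onto the range of $\Sigma$, the definition of $\kappa$ therefore gives $\|Pu\|_2^2\le\kappa\|Pu\|_\Sigma^2$. The vectors $Pu$ form a space of dimension at least $\dim V-1$. Hence $\dim V-1\le\kappa\,\mathrm{tr}\,\Sigma\le\kappa R^2$.

**(iii)** For the same $V$, we have $a\le\sum_{j\notin S}|w_j|\le\|w^+\|_1-\|w_S\|_1\le\sqrt{s_*\kappa\epsilon}$.

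**(iv)** Let $V$ be the span of the $s_*$ exceptional features. Optimality gives $g^\top w_*=-\|g\|_\infty$, so

$$\epsilon/2\ge g^\top(w-w_*)\ge\sum_j|w_j|\big(\|g\|_\infty-|g_j|\big).$$

Thus $a\le\epsilon/(2\gamma)$. Combine this with (i) and $\min\{\epsilon/\gamma^2,1/\epsilon\}\le1/\gamma$.

**(v)** Take $r=\lceil\epsilon^{-1/(1+2\theta)}\rceil$ and $a=r^{-\theta}$. ∎

### Proof of Lemma 1

Let $t=\epsilon/Y(w)$ and $w'=(1-t)w_*+tw$. By convexity, $w'\in\mathcal D_\epsilon$. For $i>2s$, put $j=\lceil i/2\rceil>s$. Weyl's inequality, applied to $tw=w'-(1-t)w_*$, gives

$$t\sigma_i(w)\le\sigma_j(w')+\sigma_j(w_*)\le4\sqrt{s\epsilon}/i .$$

This is the first claim. On $\mathcal D_{a\epsilon}$ we have $Y\le2a\epsilon$, so $\sigma_i(w)\le\sqrt{(64as)(a\epsilon)}/i$ for $i>2s$. This bounds $s(a\epsilon)$. The bound on $s(\epsilon/a)$ follows from $\mathcal D_{\epsilon/a}\subseteq\mathcal D_\epsilon$ and $s\epsilon=(as)(\epsilon/a)$. ∎

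### Proof of Lemma 5

**A sparse model with many large singular values.** Since $s-1$ fails the definition, there are $w\in\mathcal D_\epsilon$ and $\ell\ge s$ with

$$\sigma:=\sigma_\ell(w)\ge\sqrt{s\epsilon/2}\,/\,\ell .$$

Let $\Pi$ be the projection onto the top $\ell$ eigenvectors of $M(w)$, so that $M(w)\succeq\sigma^2\Pi$.

Thin $w$, and write the iterates as $w_t=Z_tw$. Here $Z_t$ is diagonal, nonnegative, and zero outside the support of $w_t$. Put $H_t=\Pi Z_t\Pi$, $\tau_t=\mathrm{tr}\,H_t$ and $m_t=\|w_t\|_0$. Then $H_0=\Pi$. Since $M(w_t)\succeq\sigma^2Z_t\Pi Z_t$,

$$\sigma_i(w_t)\ge\sigma\,\lambda_i(H_t). \tag{10}$$

In each step, also remove from $J$ the $\lfloor m_t/4\rfloor$ indices with the largest values of $\omega_j=(Z_t)_{jj}\Pi_{jj}$, as Lemma 4 permits. These values sum to $\tau_t$, so $\sum_{j\in J}\omega_j^2\le4\tau_t^2/m_t$.

Both $H_t$ and $\tau_t$ are martingales. By (6), their increments have conditional second moments at most $8\sum_{j\in J}\omega_j^2\le32\tau_t^2/m_t$, using the Frobenius norm for $H_t$. On every path, $\sum_{t<T}1/m_t\le8/(As)$. Since $\tau_t^2$ is a submartingale,

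$$\mathrm E\sum_{t<T}\frac{32\tau_t^2}{m_t}\le\frac{256}{As}\,\mathrm E\tau_T^2 .$$

It follows first that $\mathrm E\tau_T^2\le2\ell^2$, and then that

$$\mathrm{Var}(\tau_T)\le\frac{\ell^2}{100},\qquad\mathrm E\|H_T\|_F^2\le\ell+\frac{\ell^2}s\le\frac{2\ell^2}s .$$

Also $\mathrm EY(w_T)\le4\epsilon$. By the inequalities of Chebyshev and Markov, some outcome satisfies

$$\tau_T\ge\ell/2,\qquad\|H_T\|_F^2\le8\ell^2/s,\qquad Y(w_T)\le16\epsilon .$$

Let $w'=w_T$ for this outcome. Its support $S$, and hence the rank of $H_T$, has size at most $16As$. The eigenvalues of $H_T$ below $\ell/(64As)$ therefore sum to at most $\ell/4$. The others sum to at least $\ell/4$, so by Cauchy–Schwarz their number $k$ is at least $s/128$. By (10),

$$\sigma_k(w')\ge\sigma_0:=\frac1{64A}\sqrt{\frac\epsilon{2s}} .$$

**The random direction.** Let $W$ consist of the vectors in the span of the top $k$ eigenvectors of $M(w')$ that are orthogonal to both $(|w'_j|)_j$ and $w'\circ\nabla L(w')$. Its dimension $p$ satisfies $s/256\le p\le16As$, and its vectors are supported in $S$.

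Choose a linear bijection $g\mapsto\chi(g)$ from $\mathbb R^p$ to $W$ with $\|w'\circ\chi(g)\|_\Sigma=\sigma_0\|g\|_2$. Then $\|\chi(g)\|_2\le\|g\|_2$. So for standard Gaussian $g$, each $\chi_j(g)$ has variance at most one.

Let $\mathcal K=\{g:\|\chi(g)\|_\infty\le1\}$. Šidák's inequality (1967) states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\Pr(\mathcal K)\ge2^{-16As}$. We also have the chi-square bounds

$$\Pr(\|g\|_2^2\le tp)\le(et)^{p/2},\qquad\Pr(\|g\|_2^2\ge t)\le2^{p/2}e^{-t/4}.$$

For suitable absolute constants, the event $\mathcal G=\{cs\le\|g\|_2^2\le Cs\}$ therefore has probability at least $1/2$ given $\mathcal K$.

Anderson's inequality (1955) states that translating a symmetric convex set cannot increase its centered Gaussian measure. Completing the square then gives

$$\mathrm E\big[e^{\theta^\top g}\,\big|\,\mathcal K\big]\le e^{\|\theta\|_2^2/2}\qquad\text{for all }\theta\in\mathbb R^p .$$

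Conditioning also on $\mathcal G$ at most doubles this expectation.

Let $v=w'\circ\chi(g)$, with $g$ conditioned on $\mathcal K\cap\mathcal G$. For each $u$, we have $u^\top\Sigma v=\theta^\top g$ for some $\theta$ with $\|\theta\|_2\le\sigma_0\|u\|_\Sigma$. This gives the moment bound. The event $\mathcal G$ gives the bounds on $\|v\|_\Sigma$, and $\mathcal K$ gives $\|v\|_1\le1$. Finally, the two orthogonality constraints give $\|w'+v\|_1=\|w'\|_1$ and $\mathrm{ER}(w'+v)=\mathrm{ER}(w')+\|v\|_\Sigma^2\le C_1\epsilon$. ∎
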